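# Bandits in metric spaces: no single algorithm is per-metric optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinberg, Slivkins and Upfal determined the best regret exponent of the Lipschitz bandit problem on each compact metric space. The optimal regret can be far below the bound given by the covering dimension, and on countable spaces it is nearly logarithmic. Their algorithms are tailored to the space through a transfinite decomposition. We ask whether one algorithm, given the space as input, can match them.

It cannot, even with unlimited computation and any Borel oracle. Every such algorithm has regret $t^{(d+1)/(d+2)-o(1)}$, infinitely often, on some countable closed subset of $[0,1]^d$. More generally, the countable subspaces of any uncountable compact space are as hard as the whole space. For decompositions of finite length $k$ we find a sharp threshold: an oracle with $2k$ quantifiers recovers the tailored bound, and one with $2k-1$ quantifiers does not improve the exponent at all. Finally, among algorithms that use a covering oracle, the zooming algorithm is optimal on every instance in a hereditary sense, and the covering dimension is the best monotone guarantee.

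**Keywords:** multi-armed bandits, regret, metric spaces, covering dimension, Borel hierarchy

## 1 Introduction

The Lipschitz bandit problem is the standard model for learning when similar actions earn similar payoffs. An instance $\mathcal I$ consists of a compact metric space $(X,\mathcal D)$ of arms and an unknown function $\mu:X\to[0,1]$ with
$$|\mu(x)-\mu(y)|\le \mathcal D(x,y)\qquad\text{for all }x,y\in X .$$
In round $s$ the algorithm plays an arm $x_s$ and sees a payoff in $[0,1]$ with mean $\mu(x_s)$. Its regret is
$$R(t)=t\max_X\mu-\mathbb E\sum_{s\le t}\mu(x_s).$$
We write $O_{\mathcal I}$ when the constant may depend on the instance. Put $\gamma(d)=\frac{d+1}{d+2}$ and $\gamma(\infty)=1$. The *regret dimension* on $\mathcal I$ is the infimum of the $d\ge0$ for which $R(t)=O_{\mathcal I}(t^{\gamma(d)})$.

The metric space is part of the input. An ad server is handed a taxonomy, a search procedure is handed a tree, and the same code is expected to run on all of them. This paper determines how much of the theory of optimal regret survives that requirement.

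### 1.1 Prior work

Our starting point is the following theorem of Kleinberg, Slivkins and Upfal (2019), henceforth KSU. The dimensions are defined in Section 3.

**Theorem 1.1 (KSU).** *Let $X$ be compact.*

- *(a) A uniform mesh has regret dimension at most the covering dimension $\mathrm{COV}(X)$. The zooming algorithm has regret dimension at most the zooming dimension of the instance.*
- *(b) The infimum, over algorithms, of the worst regret dimension on $X$ is the max-min-covering dimension $\mathrm{MaxMinCOV}(X)$.*
- *(c) If $X$ is countable, regret $O_{\mathcal I}(f(t))$ is attainable for each $f\in\omega(\log t)$.*

The zooming algorithm is one procedure for all spaces. It needs only a *covering oracle*, which takes finitely many open balls and returns an arm outside them if there is one.

Parts (b) and (c) provide a separate decision rule for each space. Their implementations query a transfinite decomposition or a well-ordering of $X$, which must be supplied along with $X$. KSU discuss this issue, and give more intuitive oracles when the decomposition is finite.

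### 1.2 Present scope

We address three questions.

- **(Q1)** Can one algorithm attain the bounds in (b) and (c) from the metric space alone? Can it at least beat the covering dimension whenever the space is countable?
- **(Q2)** How strong an oracle is needed to exploit a decomposition of a given length?
- **(Q3)** With only a covering oracle, can the zooming algorithm be improved?

For (Q1) and (Q2) we use a generous model. Fix a compact *universe* $Z$, such as $[0,1]^d$, which the algorithm knows completely. The input is a nonempty closed set $X\subseteq Z$. It is given by a *description*: finite sets $A_1,A_2,\ldots\subseteq X$ such that every point of $X$ is within $2^{-n}$ of $A_n$.

A yes/no question about the description is *basic* if its answer is determined by $A_1,\dots,A_n$ for some fixed $n$. It has *level $m$* if it can be written with $m$ alternating quantifiers over $\mathbb N$ in front of basic questions. For example, "do these open balls cover $X$?" has level 1. The questions "does this open ball contain infinitely many arms?" and "is $\mathrm{COV}(X)<d$?" have level 2. The *Borel* questions form the $\sigma$-algebra generated by the basic ones.

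A **uniform algorithm** chooses each arm as a jointly measurable function of the description, a random seed and the past payoffs. This includes every rule that is Borel in $X$ for the Hausdorff metric. A uniform algorithm has **level $m$** if it has a countable list of level-$m$ questions, its *oracle*, and on every input each round consults only finitely many sets $A_n$ and finitely many answers. Nothing is required to be computable.

### 1.3 Our contributions

**Arbitrary oracles.** Both parts of (Q1) have a negative answer.

**Theorem 1.2.** *Suppose one of the following holds.*

- *(a) $Z$ is any uncountable compact space, and $g(t)=t^\gamma$ with $\gamma<\gamma(\mathrm{MaxMinCOV}(Z))$.*
- *(b) $Z=([0,1]^d,\ell_\infty)$ and $g(t)=o(t^{\gamma(d)})$.*
- *(c) $g(t)=o(t)$ is arbitrary, and $Z$ is a suitable compact space depending only on $g$.*

*Then for every uniform algorithm there are a countable closed $X\subseteq Z$, a description of $X$, and an instance on $X$ such that $R(t)\ge g(t)$ for infinitely many $t$. One input and one instance can be chosen to defeat any given countable family of uniform algorithms.*

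By Theorem 1.1(c), the optimal regret on each of these spaces is nearly logarithmic. The last sentence of the theorem shows that finite advice about $X$ does not help. The exponent in (a) is exact, since it can be approached with no oracle at all (Section 7).

**A threshold for each finite length.** Call a set *$d$-small* if its $r$-separated subsets have $O(r^{-d})$ points for $r\in(0,1]$. For a closed set $S$, let $\partial_dS$ consist of the points of $S$ that have no $d$-small neighborhood in $S$. Put $S_0=X$ and $S_{\beta+1}=\partial_dS_\beta$, and take intersections at limit ordinals. The *$d$-depth* of $X$ is the least $\alpha$ with $S_{\alpha+1}=\emptyset$.

This sequence is a version of KSU's fatness decomposition. For $d=0$, the set $S_k$ is the $k$-th iterated set of limit points, written $X^{(k)}$.

**Theorem 1.3.** *Let $k\ge1$ be an integer.*

- *(a) For every $d>0$, some algorithm of level $2k$ has regret $\tilde O_{\mathcal I}(t^{\gamma(d)})$ on every input of $d$-depth at most $k$. For $d=0$ the bound is $O_{\mathcal I}(f(t))$, for any prescribed $f\in\omega(\log t)$. If $k$ is replaced by a countable ordinal, the same bounds hold for some uniform algorithm.*
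- *(b) For algorithms of level $2k-1$, Theorem 1.2 holds with $|X^{(k)}|\le1$. In particular, the hard space has $d$-depth at most $k$ for every $d\ge0$.*

Thus every countable ordinal can be handled, but no algorithm handles them all. Table 1 shows the case of the cube.

| Closed $X\subseteq[0,1]^d$ | Tailored to $X$ | Level $\le 2k-1$ | Level $2k$ | Any uniform algorithm |
|---|---|---|---|---|
| $X^{(k)}$ finite | $0$ | $\frac{d+1}{d+2}$ | $0$ | $0$ |
| $X$ countable | $0$ | $\frac{d+1}{d+2}$ | $\frac{d+1}{d+2}$ | $\frac{d+1}{d+2}$ |

*Table 1: The best exponent of $t$ that can be guaranteed on each class of inputs.*

The same phenomenon occurs for linear bandits in the plane, and for Turing machines on one fixed computable space (Section 6.3).

**Covering oracles.** A *covering-oracle algorithm* has no universe. It learns of arms only as opaque labels returned by a covering oracle. It may ask for distances between known arms, and query balls of any positive radii around them. On every compact space it makes finitely many calls per round. Its guarantees must hold for every valid oracle.

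A *minor* of an instance is an instance obtained from it by deleting arms while keeping an optimal one, decreasing distances, and replacing $\mu$ by $a+b\mu$ with $b\in(0,1]$. So a minor has fewer arms and more similarity information.

**Theorem 1.4.** *Let $\mathcal I$ be any instance with zooming dimension $z>0$. Every covering-oracle algorithm has regret dimension at least $z$ on some minor of $\mathcal I$ with exactly one limit point.*

Define the *hereditary* regret dimension on $\mathcal I$ as the supremum of the regret dimension over the minors of $\mathcal I$. The following answers (Q3).

**Corollary 1.5.** *On every instance, the zooming algorithm has the least hereditary regret dimension among covering-oracle algorithms.*

*Moreover, suppose a covering-oracle algorithm guarantees regret dimension at most $J(X)$ on every compact $X$. If $J$ does not increase when points are deleted and distances decreased, then $J\ge\mathrm{COV}$.*

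### 1.4 Discussion

These results are consistent with Theorem 1.1. They show that the transfinite oracles behind it carry information that no Borel procedure can extract from the metric.

The obstacle is locating limit points. Given a list of all points of a countable $X$, nearly logarithmic regret is easy. A description only lists a dense subset.

As in KSU, our lower bounds hold for one fixed instance at infinitely many times. We prove the exact threshold only for finite depth.

**Map of the paper.** Sections 2 and 3 contain related work and preliminaries. Section 4 treats covering oracles. Section 5 proves a fixed-point theorem for trees, and Section 6 derives Theorems 1.2 and 1.3(b) from it. Section 7 gives the algorithms. Two divergence calculations appear in the appendix.

## 2 Related work

**Lipschitz bandits.** The problem on an interval goes back to Agrawal (1995) and Kleinberg (2004). Bubeck et al. (2011) obtained bounds similar to Theorem 1.1(a). Slivkins (2019) surveys the area, including per-metric optimality. Refined instance-dependent lower bounds are due to Slivkins (2014) and Potfer and Perchet (2026). Those bounds apply to algorithms tailored to the space, so they cannot separate tailored algorithms from uniform ones.

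**Descriptive set theory and dimension.** On compact spaces, $\mathrm{MaxMinCOV}$ agrees with the packing dimension of Tricot (1982). The countable compact subsets of $[0,1]$ do not form a Borel family (Hurewicz; see Kechris, 1995), and packing dimension is not a Borel function (Mattila and Mauldin, 1997). These facts say that easy spaces cannot be recognized. They do not bound regret, because an algorithm need not know when it is doing well.

Section 5 adapts three classical ideas:

- the coding of Borel information by trees with a unique infinite path (Lusin and Souslin; see also Kreisel, 1959);
- the correspondence between one Cantor–Bendixson derivative and two quantifiers (Cenzer and Mauldin, 1982; Cenzer et al., 1986);
- self-reference, as in Kleene's recursion theorem.

The closest geometric precedent is due to Conidis (2008), who built an effectively closed set with packing dimension 0 and effective packing dimension 1.

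**Universal learning.** Ordinal ranks also underlie the distribution-dependent learning rates of Bousquet et al. (2021). Kalociński and Steifer (2025) show that universal online learnability does not imply learnability by a computable learner.

## 3 Preliminaries

**Dimensionality notions.** Let $N_r(Y)$ be the least number of sets of diameter less than $r$ that cover $Y$. Then
$$\mathrm{COV}(Y)=\limsup_{r\to0}\frac{\log N_r(Y)}{\log(1/r)},\qquad 
\mathrm{MaxMinCOV}(X)=\sup_{\emptyset\ne Y\subseteq X}\ \inf_{\substack{U\ne\emptyset\\ U\text{ open in }Y}}\mathrm{COV}(U).$$
The *gap* of an arm is $\Delta(x)=\max\mu-\mu(x)$. The *zooming dimension* is the infimum of the $d\ge0$ with $N_{r/8}(\{r/2<\Delta\le r\})=O(r^{-d})$.

A set is *$r$-separated* if its points are at distance at least $r$ from one another. The open $r$-balls around a maximal $r$-separated subset of $Y$ cover $Y$.

**Two regret estimates.** All lower bounds use 0-1 payoffs. The next lemma is the standard argument of Auer et al. (2002b), and is proved in Appendix A.

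**Lemma 3.1.** *Let $K\ge2$, $\epsilon\le1/8$ and $t=\lfloor K/(48\epsilon^2)\rfloor$. Let $\mu_0,\dots,\mu_K$ take values in $[\frac14,\frac34]$, and let $B_1,\dots,B_K$ be disjoint Borel sets of arms. Suppose that for each $a\ge1$:*

- *$|\mu_a-\mu_0|\le\epsilon$ on $B_a$, and $\mu_a=\mu_0$ elsewhere;*
- *every arm outside $B_a$ has gap at least $\epsilon/2$ under $\mu_a$.*

*Then every algorithm has $R(t)>\epsilon t/8$ under some $\mu_a$ with $a\ge1$. If $K\ge\epsilon^{-d}$, then $\epsilon t/8\ge t^{\gamma(d)}/80$.*

If $\|\mu-\nu\|_\infty\le\eta$, runs under $\mu$ and $\nu$ can be coupled to agree for $t$ rounds with probability at least $1-t\eta$. The gaps differ by at most $2\eta$. Hence
$$|R_\mu(t)-R_\nu(t)|\le 3t^2\|\mu-\nu\|_\infty. \tag{1}$$

**Trees.** Let $\mathbb N=\{1,2,\dots\}$. A *tree* is a prefix-closed set of finite sequences over a countable alphabet. We write $|v|$ for the length of $v$, and $u\preceq v$ if $u$ is a prefix of $v$. An *end* is an infinite path from the root. The tree $T'$ consists of the nodes with infinitely many descendants in $T$, and $T^{(j)}$ is the result of applying this operation $j$ times. The trees $T$ and $T'$ have the same ends.

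**The Borel hierarchy.** Let $P$ be any set of infinite sequences over a finite alphabet. A subset of $P$ is *basic* if membership depends on a fixed finite set of coordinates. The classes $\Sigma_0$ and $\Pi_0$ consist of the basic sets. A $\Sigma_{m+1}$ set is a countable union of $\Pi_m$ sets, and a $\Pi_{m+1}$ set is the complement of one. Each class is closed under finite unions and intersections, and $\Sigma_m\cup\Pi_m\subseteq\Sigma_{m+1}\cap\Pi_{m+1}$.

## 4 Covering oracles: optimality of the zooming algorithm

In finitely many rounds, an algorithm inspects the space only down to some positive scale. We show it a finite space, find an arm that it neglects, and hide the rest of the space next to that arm, below that scale.

**Proof of Theorem 1.4.** Let $\Delta$ be the gap function of $\mathcal I$, and let $x^*$ be an optimal arm. Fix positive numbers $d_i<z$ increasing to $z$.

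For arbitrarily small $r_i$, the set $\{r_i/2<\Delta\le r_i\}$ contains $\epsilon_i$-separated arms $y_{i,0},\dots,y_{i,K_i}$, where
$$\epsilon_i=r_i/20,\qquad K_i\ge\max(2,\epsilon_i^{-d_i}).$$
Indeed, a maximal $\epsilon_i$-separated subset gives a cover by sets of diameter less than $r_i/8$, and $d_i<z$.

We build finite spaces in stages, starting from one point $s_0$. Points are labelled in order of creation. The oracle always returns the uncovered point with the least label.

*Stage $i$.* Add $K_i$ points at distance $\epsilon_i$ from one another and from $s_{i-1}$. Their distance to any other old point equals that of $s_{i-1}$. Match $s_{i-1}$ with $y_{i,0}$, and the new points with $y_{i,1},\dots,y_{i,K_i}$.

Let $\mu_0$ give each point the payoff $\frac34-\Delta(y)/20$, where $y$ is its match. Let $\mu_a$ raise the payoff of the $a$-th new point to $\frac34$. The oracle does not depend on $a$, so Lemma 3.1 applies. It gives a time $t_i$ and an index $a$ with
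$$R_{\mu_a}(t_i)\ge t_i^{\gamma(d_i)}/80 .$$
Call the $a$-th new point $s_i$, and cancel its match.

The algorithm makes finitely many calls in $t_i$ rounds. So there is $\delta_i>0$ such that, with probability at least $1-1/t_i$ under $\mu_a$, all radii it uses in these rounds exceed $\delta_i$. Choose the next scale so that
$$\epsilon_{i+1}\le\min(\delta_i,\ t_i^{-2},\ \epsilon_i/4).$$

*The limit is a minor.* Every point eventually has a permanent match, with which we identify it. Add $x^*$ as the unique limit point, and put $\mu=\frac34-\Delta/20$.

An arm $y_{i,a}$ is now at distance $\epsilon_i$ from $x^*$ and from every other arm $y_{j,b}$ with $j\ge i$. Their payoffs differ by at most $\epsilon_i$, so $\mu$ is Lipschitz. Their original distance was at least $\epsilon_i$. For $j=i$ this holds by separation. In the other cases it holds because the original gaps differ by at least $r_i/4$.

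*The regret persists.* Consider a ball of radius greater than $\epsilon_{i+1}$, centered at a point present in stage $i$. It contains a later point, or $x^*$, exactly when it contains $s_i$. So on queries made of such balls, the final oracle agrees with the oracle of stage $i$. The final oracle is valid, because whenever $x^*$ is uncovered, so are all sufficiently late points.

Among the points of stage $i$, only $s_i$ changes its payoff, which falls by at most $t_i^{-2}$. The two runs can therefore be coupled to agree for $t_i$ rounds with probability at least $1-2/t_i$. In the final instance, $R(t_i)\ge t_i^{\gamma(d_i)}/80-2$ for every $i$. ∎

**Proof of Corollary 1.5.** A minor of a minor is a minor. By Theorem 1.4, the hereditary regret dimension of any covering-oracle algorithm is at least the supremum of the zooming dimension over all minors. By Theorem 1.1(a), the zooming algorithm attains this value.

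For the second claim, let $z=\mathrm{COV}(X)>0$, and let $d_i<z$ increase to $z$. By compactness, there is a point $x^*$ all of whose neighborhoods have covering dimension $z$. Put $\epsilon_0=1/4$. Recursively choose $\epsilon_i\le\epsilon_{i-1}/4$ and a $4\epsilon_i$-separated set
$$P_i\subseteq B(x^*,\epsilon_{i-1})\setminus B(x^*,2\epsilon_i),\qquad |P_i|\ge\epsilon_i^{-d_i}.$$
This is possible because removing the inner ball costs at most one point.

Give $x^*$ gap $0$ and the points of $P_i$ gap $\epsilon_i$. This is a Lipschitz instance on a closed subspace of $X$, with zooming dimension at least $z$. Now apply Theorem 1.4. ∎

## 5 A fixed-point theorem for trees

The argument of Section 4 fails against stronger oracles. One question can inspect all scales at once, so a later stage of the construction may change what the algorithm did earlier. We need a space that encodes the algorithm's mistakes on that very space.

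A *labelled tree* is a nonempty tree over $\mathbb N$ with a bit on each non-root node. It *spells* $z\in\{0,1\}^{\mathbb N}$ if it has exactly one end and the labels along that end are $z_1,z_2,\dots$. A tree $T$ is *$k$-thin* if $T^{(k-1)}$ is finitely branching.

Enumerate all possible non-root nodes. A labelled tree assigns each of them a *status*: absent, labelled $0$, or labelled $1$. The labelled trees thus form a closed set $\mathbb T$ of sequences over a three-letter alphabet.

**Theorem 5.1.** *For every Borel map $\phi:\mathbb T\to\{0,1\}^{\mathbb N}$, some $T\in\mathbb T$ spells $\phi(T)$. If every set $\{\phi_i=c\}$ is $\Pi_{2k}$, then $T$ can be taken $k$-thin.*

Call a family $(T_p)_{p\in P}$ of labelled trees *local* if the status of each node depends on a fixed finite set of coordinates of $p$. We freely identify countable alphabets with $\mathbb N$. The first lemma trades two quantifiers for one derivative.

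**Lemma 5.2.** *Let $\Gamma$ be a fixed labelled tree, with a $\Pi_2$ set $G_v\subseteq P$ attached to each non-root node $v$. Put*
$$S_p=\{v\in\Gamma:\ p\in G_u\text{ for all non-root }u\preceq v\}.$$
*There is a local family in which $T_p$ is isomorphic, as a labelled tree, to a subtree $W_p\subseteq\Gamma$ with $W_p'\subseteq S_p\subseteq W_p$. In particular, $W_p$ and $S_p$ have the same ends.*

*Proof.* Write $G_u=\bigcap_mO_{u,m}$, where the sets $O_{u,m}$ are $\Sigma_1$ and decrease with $m$. Give the nodes of $\Gamma$ distinct numbers $\#v$. Define
$$W_p=\{v\in\Gamma:\ p\in O_{u,\#u'}\text{ for all non-root }u\preceq u'\preceq v\}.$$
This is a tree containing $S_p$.

If $v\notin S_p$, then $p\notin O_{u,m}$ for some $u\preceq v$ and some $m$. Every descendant of $v$ in $W_p$ then has number less than $m$. There are finitely many such nodes, so $W_p'\subseteq S_p$.

The set $\{p:v\in W_p\}$ is $\Sigma_1$, so it is a disjoint union of basic sets $E_{v,1},E_{v,2},\dots$. Put the sequence $((v_1,n_1),\dots,(v_i,n_i))$ in $T_p$ if $p\in E_{(v_1,\dots,v_j),n_j}$ for every $j\le i$. Give it the label of $(v_1,\dots,v_i)$. This family is local. Since the witnesses $n_j$ are unique, forgetting them is an isomorphism onto $W_p$. ∎

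**Lemma 5.3.** *For every Borel map $\phi:P\to\{0,1\}^{\mathbb N}$ there is a local family in which $T_p$ spells $\phi(p)$. If every set $\{\phi_i=c\}$ is $\Pi_{2k}$, the trees can be taken $k$-thin.*

*Proof.* We first prove the second claim, by induction on $k$.

*The case $k=1$.* Let $\Gamma$ be the full binary tree. Give the node $(c_1,\dots,c_i)$ the label $c_i$ and the set $\{\phi_i=c_i\}$. Then $S_p$ is the single path $\phi(p)$. The tree from Lemma 5.2 spells $\phi(p)$, and it is finitely branching because $\Gamma$ is.

*The case $k>1$.* The two innermost operations in the expressions for the sets $\{\phi_i=c\}$ define countably many $\Pi_2$ sets. Let $\tilde p$ be the sequence recording which of them contain $p$. Then $\phi(p)$ is a function of $\tilde p$, and each $\{\phi_i=c\}$ is $\Pi_{2k-2}$ in $\tilde p$. By induction there are $(k-1)$-thin trees $U_p$ that spell $\phi(p)$ and are local in $\tilde p$.

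The event "node $s$ is in $U_p$ and has label $c$" is a finite Boolean combination of $\Pi_2$ sets. It is therefore a countable *disjoint* union of $\Pi_2$ sets $G_{s,c,w}$, $w\in\mathbb N$. To see this, split it into atoms. The complement of a $\Pi_2$ set is a union of $\Pi_1$ sets $F_n$, hence the disjoint union of the $\Pi_2$ sets $F_n\setminus\bigcup_{m<n}F_m$. Now distribute the finite intersections.

Let $\Gamma$ consist of all finite sequences of triples $(s_j,c_j,w_j)$. Give a node of length $i$ the label $c_i$ and the set $G_{(s_1,\dots,s_i),c_i,w_i}$. By disjointness, $S_p$ is isomorphic to $U_p$. Apply Lemma 5.2. The tree $W_p$ spells $\phi(p)$, and $W_p^{(k-1)}\subseteq S_p^{(k-2)}$ is finitely branching.

*The Borel case.* The sets $\{\phi_i=1\}$ belong to a countable list $B_1,B_2,\dots$ with the following property. Each member is basic, or the complement of a member, or a countable union of members, and these dependencies are well-founded.

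Impose the following constraints on integers $h_n\ge0$ and bits $c_i$.

- If $B_n$ is basic, then $h_n=\mathbf 1[p\in B_n]$.
- If $B_n$ is the complement of $B_m$, then $h_n=\mathbf 1[h_m=0]$.
- If $B_n=\bigcup_{l\ge1}B_{n(l)}$, impose two constraints for each $l$. If $h_n=l$, then $h_{n(l)}\ne0$. If $h_n=0$ or $h_n>l$, then $h_{n(l)}=0$.
- If $B_n$ is the entry for $\{\phi_i=1\}$, then $c_i=\mathbf 1[h_n\ne0]$.

By well-founded induction there is exactly one solution. In it, $h_n\neq0$ if and only if $p\in B_n$. For a union containing $p$, the value $h_n$ is the least witness. In particular, $c=\phi(p)$.

Each constraint involves at most two variables. Put $((h_1,c_1),\dots,(h_i,c_i))$ in $T_p$, with label $c_i$, if it satisfies every constraint whose variables it assigns. Only finitely many of these constraints mention $p$, so the family is local. The ends of $T_p$ are exactly the solutions. ∎

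**Proof of Theorem 5.1.** Apply Lemma 5.3 with $P=\mathbb T$.

Choose an injection $\iota$ of the full tree over $\mathbb N$ into itself that preserves the root and the parent relation. Require that $\iota(s)$ comes later, in our enumeration of nodes, than every coordinate of $p$ on which the status of $s$ in $T_p$ depends. Such an $\iota$ can be built one node at a time, parents first, because each node has infinitely many children.

Put $F(p)=\iota(T_p)\in\mathbb T$. The $n$-th coordinate of $F(p)$ depends only on the first $n-1$ coordinates of $p$. So $F$ is a contraction of the complete space $\mathbb T$, and it has a fixed point $p$. As a tree, $p$ is isomorphic to $T_p$. It therefore spells $\phi(p)$, and it is $k$-thin if $T_p$ is. ∎

## 6 Lower bounds for arbitrary oracles

### 6.1 Delay trees

KSU prove lower bounds with a *ball-tree*, which nests hard finite problems inside one another. We modify it so that each node offers infinitely many hard problems, at smaller and smaller scales. The choice of scale is free, and we use it to write down a path of the tree from Theorem 5.1.

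**Definition 6.1.** A *delay tree* for $g$ in $Z$ is a tree whose nodes are sequences of pairs $(w,a)$. For each node $v$ and each *delay* $w\in\mathbb N$, the children of $v$ with last delay $w$ form a nonempty finite set, the *bush* $(v,w)$.

Each node $v$ has an arm $x_v\in Z$, a time $t_v$, and a Lipschitz payoff function $\mu_v$ on $Z$ that is maximized at $x_v$. The times tend to infinity along every end. We require:

- (i) For every bush and every bandit algorithm on $Z$, some member $u$ of the bush has $R_{\mu_u}(t_u)>g(t_u)+1$.
- (ii) If $u$ is a member of the bush $(v,w)$ or a descendant of a member, then
$$\mathcal D(x_u,x_v)\le2^{-|v|-w},\qquad \|\mu_u-\mu_v\|_\infty\le 1/(3t_v^2).$$

Along an end $e$, the arms converge to a point $x_e$. The payoff functions converge uniformly to a Lipschitz function $\mu_e$, which is maximized at $x_e$.

**Lemma 6.2.** *In each case of Theorem 1.2, there is a delay tree for $g$ in $Z$.*

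*Proof.* We first find a nonempty $Y\subseteq Z$ with the following property.

> $(*)$ For all $y\in Y$ and $\rho>0$, there are $r<\rho$ and a $2r$-separated set of $K\ge2$ points in $Y\cap B(y,\rho)$ such that $t=\lfloor K/(48r^2)\rfloor$ satisfies $rt/8\ge g(t)+1$.

In case (a), suppose first that $\mathrm{MaxMinCOV}(Z)>0$. Pick $0<d<\mathrm{MaxMinCOV}(Z)$ with $\gamma(d)>\gamma$. Pick $Y$ whose nonempty open subsets all have covering dimension greater than $d$. If instead $\mathrm{MaxMinCOV}(Z)=0$, take $d=0$ and let $Y$ be a nonempty perfect subset of $Z$. Either way, $K\ge\max(2,r^{-d})$ is possible for arbitrarily small $r$. Then $rt/8\ge t^{\gamma(d)}/80$, which gives $(*)$.

In case (b), take $Y=Z$ and a grid in $B(y,\rho)$. Then $K\ge c_\rho r^{-d}$, so $rt/8\ge c'_\rho t^{\gamma(d)}$. This exceeds $g(t)+1$ for small $r$.

In case (c), take $Y=Z=\prod_n\{1,\dots,K_n\}$. Two points are at distance $2^{-n}$ if they first differ in coordinate $n$. Varying that coordinate gives $K_n$ suitable points, with $r=2^{-n-1}$. Choose each $K_n$ so large that $rt/8\ge g(t)+1$.

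Now we build the tree. Each node $v$ also gets a budget $\eta_v$. The root has any arm of $Y$, the payoff function $\frac34$, time $1$ and budget $\frac18$.

For the bush $(v,w)$, apply $(*)$ at $x_v$ with $\rho=2^{-w-1}\eta_v$. Create one member $u$ for each of the $K$ points $x_u$, and set
$$t_u=t,\qquad \eta_u=\min\Big(\frac r2,\frac1{3t^2}\Big),\qquad \mu_u=\min\Big(\mu_v,\ \frac34-\varphi_u\Big),$$
where
$$\varphi_u(x)=\min\Big\{\frac r2,\ \Big(\mathcal D(x,x_u)-\frac r2\Big)_+\Big\}.$$
Each $\mu_u$ is a minimum of Lipschitz functions, so it is Lipschitz.

By induction on the difference in depth, every arm in or below the bush $(v,w)$ is within $2^{-w}\eta_v$ of $x_v$. The corresponding payoff functions are within $\eta_v$ of $\mu_v$. Since $\eta_v\le2^{-|v|}$, this gives (ii). It also shows that $\varphi_v$ vanishes at the arms of all descendants of a non-root node $v$. Hence each $\mu_u$ attains its maximum $\frac34$ at $x_u$.

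Property (i) is Lemma 3.1 with $\epsilon=r$, the sets $B(x_u,r)$, and $\mu_0=\min(\mu_v,\frac34-\frac r2)$. ∎

For a nonempty subtree $S$ of a delay tree, put
$$X_S=\{x_v:v\in S\}\cup\{x_e: e\text{ is an end of }S\}.$$

**Lemma 6.3.** *Every limit point of $X_S$ is either $x_e$ for an end $e$ of $S$, or $x_v$ for a node with infinitely many children in $S$. In particular, $X_S$ is closed and its limit points lie in $X_{S'}$.*

*Proof.* Take a convergent sequence of distinct points of $X_S$, represented by distinct nodes or ends. Start at the root. As long as some child of the current node is a prefix of infinitely many terms, move to such a child.

If this continues forever, it traces an end $e$, and by (ii) a subsequence converges to $x_e$. Otherwise it stops at a node $v$, and infinitely many terms pass through distinct children of $v$. Bushes are finite, so their delays tend to infinity. By (ii), these terms converge to $x_v$. ∎

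### 6.2 Proof of Theorems 1.2 and 1.3(b)

Fix a delay tree for $g$ and a uniform algorithm $\mathcal A$. We allow $\mathcal A$ to play any arm of $Z$. Enumerate the non-root nodes of the delay tree as $u_1,u_2,\dots$.

**From a labelled tree to an input.** For $T\in\mathbb T$, let $L(T)$ consist of the nodes $v=((w_1,a_1),\dots,(w_i,a_i))$ such that:

- $(w_1,\dots,w_i)\in T$;
- whenever $j\le i$ and $u_j\preceq v$, the node $(w_1,\dots,w_j)$ has label $1$ in $T$.

This is a subtree of the delay tree. Informally, the $j$-th label along a path of $T$ says whether $u_j$ may be used.

Let $V_n$ be the finite set of nodes of length at most $n$ whose delays are all at most $n$. Put
$$A_n(T)=\{x_v:v\in L(T)\cap V_n\}.$$
By (ii), the arm of any node or end is within $2^{-n}$ of the arm of its longest prefix in $V_n$. So the sets $A_n(T)$ describe $X_{L(T)}$.

Each $A_n(T)$ depends on a fixed finite set of coordinates of $T$. Hence basic questions about the description become basic subsets of $\mathbb T$. Questions of level $m$ become $\Sigma_m$ or $\Pi_m$ sets, and Borel questions become Borel sets.

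**Recording the mistakes.** On this description, $\mathcal A$ is an ordinary bandit algorithm on $Z$. In every bush, *select* the first member $u$ with
$$R_{\mu_u}(t_u)>g(t_u)+1, \tag{2}$$
where regret is measured against $\max_Z\mu_u$. Such a member exists by (i). We do this in all bushes of the delay tree, whether or not they meet $L(T)$.

Put $\phi_j(T)=1$ if $u_j$ is selected, and $\phi_j(T)=0$ otherwise. By Fubini's theorem the regret in (2) is a Borel function of $T$. So $\phi$ is Borel.

If $\mathcal A$ has level $2k-1$, we select more carefully. Interleave the sets $A_n$ and the oracle's answers into one table. Let $R^{[n]}(u)$ be the contribution to $R_{\mu_u}(t_u)$ from the runs that consult only the first $n$ entries during the first $t_u$ rounds. This number depends only on those entries, and it increases to $R_{\mu_u}(t_u)$.

In each bush, take the least $n$ for which some member has $R^{[n]}(u)>g(t_u)+1$, and select the first such member. It satisfies (2). Each set $\{\phi_j=c\}$ is now a countable union of finite Boolean combinations of $\Sigma_{2k-1}$ sets. It is therefore $\Sigma_{2k}$. The same holds for its complement $\{\phi_j=1-c\}$, so it is also $\Pi_{2k}$.

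**The fixed point.** By Theorem 5.1, some $T$ spells $\phi(T)$. Put $L=L(T)$ and $X=X_L$.

We claim that $L$ has exactly one end. The delays along any end of $L$ must follow the unique end of $T$, whose labels are $\phi(T)$. If the end contained an unselected node $u_j$, its sufficiently long prefixes would violate the second condition defining $L$. So it takes the selected member of every bush that it enters. Conversely, these choices satisfy both conditions. Call this end $e$.

The set $X$ is closed by Lemma 6.3. It is countable, since it has one point for each node of $L$ and one for $e$. It contains $x_e$, so $\max_X\mu_e=\max_Z\mu_e$.

Every non-root node $u$ on $e$ satisfies (2) for the algorithm running on our description of $X$. By (ii) and (1),
$$R_{\mu_e}(t_u)\ge R_{\mu_u}(t_u)-1>g(t_u).$$
These times tend to infinity. This proves Theorem 1.2 for one algorithm.

For a countable family, assign one algorithm to each depth, each of them infinitely often. In every bush, select against the algorithm assigned to its depth. The proof is otherwise unchanged.

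**The depth of $X$.** For algorithms of level $2k-1$, take $T$ to be $k$-thin. The map from $L$ to $T$ that keeps only the delays preserves the parent relation. It is finite-to-one because bushes are finite. By induction on $j$, it maps $L^{(j)}$ into $T^{(j)}$. So $L^{(k-1)}$ is finitely branching.

Applying Lemma 6.3 a total of $k-1$ times gives $X^{(k-1)}\subseteq X_{L^{(k-1)}}$. One more application gives $X^{(k)}\subseteq\{x_e\}$. Finally, $\partial_dS\subseteq\partial_0S$ for every closed $S$, so the $d$-depth of $X$ is at most $k$. ∎

### 6.3 Extensions

**Linear bandits.** Linear bandits have polylogarithmic regret on polytopes and $\sqrt t$ regret on spheres (Dani et al., 2008; Rusmevichientong and Tsitsiklis, 2010). For a uniform algorithm, the countable action sets behave like spheres.

Let $Z$ be the unit circle with the arc metric, and consider the payoffs $\mu^\theta(x)=\frac12+\frac14\cos(x-\theta)$. These are affine functions on the plane.

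**Corollary 6.4.** *On the circle, Theorems 1.2 and 1.3(b) hold with $g(t)=\sqrt t/1000$ and with a payoff function of the form $\mu^\theta$.*

*Proof.* Build a delay tree with $\mu_v=\mu^{x_v}$, using the budgets of Lemma 6.2. The bush $(v,w)$ has time $t$ and the two arms $x_v\pm r$, where $r=t^{-1/4}/3$. Take $t$ so large that $r<2^{-w-1}\eta_v$ and $\sqrt t/720\ge g(t)+1$.

Property (ii) follows as before, since $\|\mu^x-\mu^y\|_\infty\le\mathcal D(x,y)$. Property (i) is Lemma A.1. Now apply Section 6.2, noting that $\mu_e=\mu^{x_e}$. ∎

**One computable space.** The hard space need not be exotic.

**Corollary 6.5.** *For every $d$, there is a closed $X\subseteq[0,1]^d$ with a computable description and at most one limit point, together with an instance on $X$, with the following property. Every randomized Turing machine that plays rational arms has $R(t)\ge t^{\gamma(d)}/\log t$ infinitely often.*

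*Proof.* In case (b) of Lemma 6.2, the delay tree can be computed with rational data. Assign each program, run without input, to infinitely many depths.

In each bush, enumerate the finite runs of the assigned program until they certify (2) for some member, and select that member. If this never happens, select the first member. For a program that halts almost surely in each round, the search succeeds.

The resulting selection sequence $z$ is the pointwise limit of a computable sequence $z^{(n)}$. Thus $z_i=c$ if and only if $\forall m\,\exists n\ge m:z_i^{(n)}=c$. With these expressions, the case $k=1$ of Lemma 5.3 produces a computable, finitely branching tree $T$ that spells $z$.

As in Section 6.2, the space $X_{L(T)}$ has at most one limit point, and $\mu_e$ defeats every such program. The description is computable, so giving a program access to it changes nothing. ∎

## 7 Matching algorithms: proof of Theorem 1.3(a)

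The regret bounds in this section are essentially those of KSU. Our task is to count the quantifiers needed to attain them. Fix $d\ge0$, and let $S_\beta$ be the sets defined in Section 1.3.

**Lemma 7.1.** *Let $C\subseteq Z$ be closed. The question "does $S_j$ meet $C$?" has level $\max(1,2j)$ for finite $j$. It is Borel for every countable ordinal $j$.*

*Proof.* Fix a countable base of open sets in $Z$. The set $X$ meets $C$ if and only if every $A_n$ comes within $2^{-n}$ of $C$. It meets an open set if and only if some $A_n$ does.

Suppose that "$S_j$ meets $U$" is $\Sigma_{2j+1}$ for every open $U$. Let $C_m$ be the open $1/m$-neighborhood of $C$. A finite union of $d$-small sets is $d$-small. So, by compactness, $S_{j+1}$ misses $C$ exactly when some $S_j\cap C_m$ is $d$-small. Hence $S_{j+1}$ meets $C$ if and only if the following holds:

> For every $m$, there are a rational $r\in(0,1]$ and a finite family of more than $mr^{-d}$ base sets inside $C_m$, at mutual distance at least $r$, each of which meets $S_j$.

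This condition is $\Pi_{2j+2}$. An open set is a countable union of closed sets, so "$S_{j+1}$ meets $U$" is $\Sigma_{2j+3}$.

The same step preserves Borel questions. At a limit ordinal $\lambda$, compactness shows that $S_\lambda$ meets $C$ if and only if every earlier $S_\beta$ does. ∎

**The oracle.** Suppose the $d$-depth is at most $\alpha$, where $\alpha$ is countable. For each $n$, fix a finite cover of $Z$ by closed *cells* of diameter at most $2^{-n}$. The oracle reports whether $S_\beta$ meets a given finite intersection of cells, for $\beta\le\alpha$. When $\alpha=k$, it has level $2k$.

List the sets $S_\beta\cap C$, with $\beta\le\alpha$ and $C$ a cell, as *pieces* $F_1,F_2,\dots$. Every arm lies in some $S_\beta\setminus S_{\beta+1}$, and hence in a $d$-small piece. For $d=0$, every arm is itself a one-point piece.

Finitely many questions approximate any nonempty piece within Hausdorff distance $2^{1-n}$. Indeed, find the cells of the $n$-th cover that meet it, and for each take a point of $A_n$ within $2^{-n}$ of that cell.

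**The case $d>0$.** Phase $i$ lasts $2^i$ rounds and uses the scale $r=2^{-i/(d+2)}$.

1. Approximate each of $F_1,\dots,F_i$ within distance $r$.
2. Thin each approximation to a maximal $3r$-separated subset. Discard it if more than $ir^{-d}$ points remain.
3. Run UCB1 on the surviving points and one point of $A_1$.

On $K$ arms and $n$ rounds, UCB1 has regret $O(\sqrt{Kn\log n})$ (Auer et al., 2002a).

Fix a $d$-small piece that contains an optimal arm. Points of its approximation that are $3r$-separated have $r$-separated neighbors in the piece. So this piece survives in every sufficiently late phase, and some surviving arm has gap at most $4r$. The regret in such a phase is at most
$$4r2^i+O\Big(\sqrt{i^3r^{-d}2^i}\Big)=O\big(i^{3/2}2^{i\gamma(d)}\big).$$
Summing over phases gives the claim.

**The case $d=0$.** Fix a point $y_j$ in each nonempty piece by intersecting it, for $n=1,2,\dots$, with the first cell of the $n$-th cover that keeps it nonempty. Each $y_j$ can be approximated by arms using finitely many questions. For an empty piece, let $y_j$ be a point of $A_1$. The sequence $(y_j)$ lists all of $X$.

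Phase $i$ lasts $n=2^{2^i}$ rounds and uses an integer $m=m_i\le n$, where $m_i$ increases slowly to infinity.

1. Approximate $y_1,\dots,y_m$ within $1/n$, and play each approximation $\lceil m^2\ln n\rceil$ times.
2. For the rest of the phase, play the first of them whose average is within $4/m$ of the largest average.

By Hoeffding's inequality, with probability at least $1-2m/n^2$, each average is within $2/m$ of the corresponding $\mu(y_j)$.

Let $y_{j^*}$ be the first optimal arm on the list. In all late phases, $m\ge j^*$ and every earlier arm has gap greater than $8/m$. On the event above, the algorithm then commits to $j^*$. The expected regret in the phase is $O(m^3\log n)$.

Summing over phases gives $R(t)=O_{\mathcal I}(m_i^3\log t)$ for $t$ in phase $i$. This is $O_{\mathcal I}(f(t))$ if $m_i$ grows slowly enough. ∎

**Remark: Theorem 1.2(a) is tight.** Let $d>\mathrm{MaxMinCOV}(Z)$. The decreasing closed sets obtained from $Z$ by iterating $\partial_d$ stabilize at a countable ordinal. The final set is empty, since otherwise all its nonempty open subsets would have covering dimension at least $d$.

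Run the algorithm for $d>0$ with the pieces of $Z$, which are known in advance. Replace each surviving point by a nearest point of $A_n$, where $2^{-n}\le r$. In late phases some available arm has gap at most $9r$. This gives regret $\tilde O_{\mathcal I}(t^{\gamma(d)})$ on every closed $X\subseteq Z$, without an oracle.

## 8 Conclusions

The best guarantee for Lipschitz bandits depends on what the algorithm is told about the space. With a transfinite decomposition, it is the max-min-covering dimension. With a covering oracle, the best monotone guarantee is the covering dimension. In between, each finite step of the decomposition costs exactly two quantifiers, and no Borel oracle covers all countable lengths.

Two questions remain. First, we expect the threshold for depth $\lambda+k$, with $\lambda$ a limit ordinal, to be level $\lambda+2k$. A proof would need a version of Lemma 5.3 that controls the depth at limit stages.

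Second, Theorem 5.1 makes no reference to bandits. It would be interesting to find delay trees for other problems whose optimal algorithms rest on ordinal ranks, such as Lipschitz experts and universal learning.

## Appendix A: KL-divergence calculations

Let $\mu$ and $\nu$ take values in $[\frac14,\frac34]$, and let $\mathbb P_\mu,\mathbb P_\nu$ be the laws of the first $t$ rounds. Bernoulli distributions satisfy $\mathrm{KL}(p,q)\le(p-q)^2/(q(1-q))$. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P_\mu,\mathbb P_\nu)^2\le\frac83\,\mathbb E_\mu\sum_{s\le t}\big(\mu(x_s)-\nu(x_s)\big)^2. \tag{3}$$

**Proof of Lemma 3.1.** Let $M_a$ count the plays in $B_a$. Some $a$ has $\mathbb E_{\mu_0}M_a\le t/K$. For this $a$, inequality (3) gives
$$\mathrm{TV}(\mathbb P_{\mu_0},\mathbb P_{\mu_a})^2\le\frac{8\epsilon^2t}{3K}\le\frac1{18}.$$
So $\mathbb E_{\mu_a}M_a<t/2+t/4$, and the regret exceeds $(\epsilon/2)(t/4)$.

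If $K\ge\epsilon^{-d}$, then $t\ge\epsilon^{-d-2}/96$. Hence $\epsilon\ge t^{-1/(d+2)}/10$, which gives the last claim. ∎

**Lemma A.1.** *On the circle, let $r=t^{-1/4}/3$. For every $\theta$, every algorithm has $R(t)>\sqrt t/720$ under $\mu^{\theta+r}$ or under $\mu^{\theta-r}$.*

*Proof.* Suppose both regrets are at most $\sqrt t/720=r^2t/80$. An arm at arc distance $u$ from the optimum has gap at least $u^2/20$. So, in expectation, at most $t/4$ plays fall outside the open arc of radius $r$ around the optimum. The two arcs are disjoint, so the total variation distance is at least $\frac12$.

On the other hand, $|\mu^{\theta+r}(x)-\mu^{\theta-r}(x)|\le\frac r2\,\mathcal D(x,\theta)$. Under $\mu^{\theta+r}$,
$$\mathbb E\sum_{s\le t}\mathcal D(x_s,\theta)^2\le2r^2t+40R(t)\le\tfrac52r^2t .$$
Now (3) gives $\mathrm{TV}^2\le\frac53r^4t=\frac5{243}$, a contradiction. ∎
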